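\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Soft-Margin Multiclass Bounds in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the error of an $L$-Lipschitz $k$-class classifier can exceed its empirical ramp loss in a metric space of doubling dimension $D$. For $n$ examples, Kontorovich and Weiss bounded this gap by $O(L(\log k/n)^{1/(D+1)})$ and asked for the optimal rate and the optimal dependence on $k$. With $\rho=L^D/n\le1$ and $D\ge2$, the answer is
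$\sqrt\rho+\min\{(k\rho)^{1/(D-1)},\rho^{1/D}\}$.
For bounded $k$ and $D>2$, this is polynomially smaller than the Rademacher complexity of the class. We also find the minimax rate for competing with the best ramp risk. It is $\sqrt\rho$ for $D\le3$ and
$\sqrt\rho+\min\{k^{D-2}\rho,\rho^{1/(D-1)}\}$ for $D\ge3$,
and a multiscale plurality vote attains it without knowing $L$. In both problems the upper and lower bounds match for all $k$ and $D$, up to universal constants and a universal rescaling of $L$.
\end{abstract}

\section{Introduction}
A margin bound controls the error of a classifier through the confidence with which it fits the sample. The cutoff loss gives an example no credit unless its margin reaches a threshold. The ramp loss, or soft margin, gives credit in proportion to the margin. It is the smaller of the two, but it is sensitive to the classifier's behavior at every scale, which makes its statistical price harder to determine.

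We study this price in the framework of \citet{KW14}, where labels are chosen by $L$-Lipschitz scores on a space of doubling dimension $D$. Their Theorem~4 bounds the error by the empirical ramp loss plus a term of order
\begin{equation}\label{eq:kw}
L\left(\frac{\log k}{n}\right)^{1/(D+1)},
\end{equation}
and their Theorem~5 gives $\sqrt{L^D\log k/n}$ for the cutoff loss only. They left open whether these rates, and in particular the dependence on the number of classes $k$, are optimal. For the ramp loss this raises two questions:
\begin{itemize}
\item[(i)] What is the smallest penalty that is valid for all Lipschitz scores simultaneously?
\item[(ii)] How closely can the error of a learning algorithm approach the best ramp risk?
\end{itemize}
We settle both, and the answers differ.

\paragraph{Main results.}
Put $a=\max\{D,2\}$ and $b=\max\{D,3\}$, and define
\begin{align}
\Psi(\rho)&=\sqrt\rho+\min\left\{(k\rho)^{1/(a-1)},\ \rho^{1/a}\right\},\label{eq:Psi}\\
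\Phi(\rho)&=\sqrt\rho+\min\left\{k^{b-2}\rho,\ \rho^{1/(b-1)}\right\}.\label{eq:Phi}
\end{align}
Our main statistical result (Theorem~\ref{thm:upper}) replaces (\ref{eq:kw}) by $13\Psi((8L)^D/n)$. This improves the exponent of $n$ for every $D>1$, however large $k$ is. For bounded $k$ the rate is $n^{-1/2}$ up to and including dimension three, and $n^{-1/(D-1)}$ beyond it. The second term of $\Psi$ grows polynomially with $k$ until $k=\rho^{-1/a}$ and is constant in $k$ from then on. Theorem~\ref{thm:lower} gives a matching lower bound.

On the algorithmic side, we construct a learner whose expected error exceeds the best ramp risk by at most $25\Phi((128L)^D/n)$, for every $L\ge1$ (Theorem~\ref{thm:alg}). Theorem~\ref{thm:minimax} gives a matching lower bound for all learners. Thus for fixed $k$ the minimax rate is $n^{-1/2}$ in every dimension, and $k$ affects the minimax rate if and only if $D>3$.

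The lower bounds hold, for example, on $([0,1]^D,\ell_\infty)$, and have $L/4$ in place of $8L$ or $128L$. For fixed $D$ they therefore match the upper bounds within constant factors, uniformly in $n$, $k$ and $L$. We have not tried to optimize the constants.

\paragraph{Related work.}
Earlier results fall into two groups, according to the loss they treat.

The first group handles the ramp loss through uniform convergence of that loss (Table~\ref{tab}). \citet{LB04} introduced Lipschitz classifiers for two classes and bounded their Rademacher complexity. On the cube with $D>2$ it has order $Ln^{-1/D}$, the rate of empirical Wasserstein convergence \citep{Dudley69,WB19}. In doubling spaces, \citet{GKK16} obtained the exponent $1/(D+1)$ for two classes, and \citet{KW14} for $k$ classes. Later analyses of general multiclass score families, such as \citet{Lei19} and \citet{MLG18}, also go through Rademacher or Gaussian complexities. This route cannot give a rate below $Ln^{-1/D}$, even for $k=2$ (Section~\ref{sec:lower}).

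The second group works with the cutoff or zero-one loss at a single scale. It includes the fat-shattering bounds of \citet{GKK14} and the compression bounds of \citet{GKN18} and \citet{KSW17}. For a plurality vote over the cells of a net, \citet{HK21} proved a Bernstein-type bound with no $\log n$ and no $k$. More recently, \citet{ALMW26} characterized the spaces on which Lipschitz functions are learnable with a hard margin, and \citet{Zou26} found the optimal agnostic sample complexity of partial concept classes, which include binary classifiers with a fixed margin. At margin $t$, results of this kind give a rate $\sqrt{\rho t^{-D}}$. The ramp loss is the average of the cutoff losses over $t\in(0,1)$, and averaging $\min\{1,\sqrt{\rho t^{-D}}\}$ again gives only $\rho^{1/D}$ for $D>2$.

Our proofs keep the slack between the ramp loss and the error, which both groups discard. Such slack was exploited for online linear classification by \citet{vdH20}, and negative drift terms are used in a similar way in offset complexities \citep{LRS15}. Nested partitions are a standard tool for Wasserstein rates \citep{Dudley69,WB19}, and leafwise risk bounds based on Kraft's inequality appear in \citet{SN06}. We also use the classical optimality of choosing the largest observation among symmetric selection rules \citep{BG52}.

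\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
Source & rate & classes & applies to\\\hline
\citet{GKK16} & $Ln^{-1/(D+1)}$ & $2$ & all scores\\
\citet{LB04}, cube & $\rho^{1/D}$ & $2$ & all scores\\
\citet{KW14} & $L(\log k/n)^{1/(D+1)}$ & $k$ & all scores\\
Theorems \ref{thm:upper}, \ref{thm:lower} (tight) & $\sqrt\rho+\min\{(k\rho)^{1/(D-1)},\rho^{1/D}\}$ & $k$ & all scores\\
Theorems \ref{thm:alg}, \ref{thm:minimax} (tight) & $\sqrt\rho+\min\{k^{D-2}\rho,\rho^{1/(D-1)}\}$ & $k$ & best learner
\end{tabular}
\caption{Excess of the error over the ramp loss, for fixed $D\ge3$ and $\rho=L^D/n\le1$.}
\label{tab}
\end{table}

\section{Preliminaries}
\paragraph{Metric spaces.}
Let $(\X,d)$ have diameter $1$ and doubling dimension $D<\infty$. Thus $2^D\ge2$ is an integer, and every closed ball is covered by $2^D$ closed balls of half its radius. Starting from $\Pi_0=\{\X\}$, apply this property repeatedly and make the pieces disjoint. This gives nested Borel partitions $\Pi_0,\Pi_1,\dots$ in which every cell of $\Pi_i$ lies in a ball of radius $2^{-i}$ and has at most $2^D$ children in $\Pi_{i+1}$. Hence
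\[
|\Pi_i|\le2^{iD},\qquad \diam(C)\le2^{1-i}\quad\text{for }C\in\Pi_i.
\]
We fix such a hierarchy and regard its cells as nodes of a tree.

For the lower bounds we assume that $\X$ is \emph{full}: for every $r\in(0,1]$ it contains at least $r^{-D}$ points at pairwise distance at least $r$. The cube $([0,1]^D,\ell_\infty)$ is full. So is the space of infinite words over $2^D$ letters, where two words whose longest common prefix has length $i$ are at distance $2^{-i}$. Full spaces therefore exist for every possible value of $D$.

\paragraph{The multiclass learning framework.}
Let $\Y=\{1,\dots,k\}$ with $k\ge2$, and let $S=(X_i,Y_i)_{i=1}^n$ be an iid sample from a Borel distribution $P$ on $\X\times\Y$. Write $\err(g)=P(g(X)\ne Y)$. Let $\F_L$ be the set of scores $f:\X\times\Y\to\R$ for which every $f(\cdot,y)$ is $L$-Lipschitz. A score induces a classifier $g_f(x)\in\operatorname{argmax}_yf(x,y)$. Statements about all $f$ include all measurable ways of breaking ties. The margin and the clipped margin are
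\[
\gamma_f(x,y)=\tfrac12\Big(f(x,y)-\max_{y'\ne y}f(x,y')\Big),\qquad
u_f=\min\{1,(\gamma_f)_+\}.
\]
The ramp loss is $1-u_f$. It equals the loss $\mathcal L_{\rm margin}(h_f)$ of \citet{KW14}. Its expectation is denoted by $R(f)$ and its sample average by $\wh R(f)$.

\begin{lemma}\label{lem:pure}
Let $f\in\F_L$ and $x\in A\subseteq\X$. If $u_f(x,y)>L\diam(A)$, then $g_f\equiv y$ on $A$. In particular, $u_f(x,y)=0$ unless $y=g_f(x)$.
\end{lemma}
\begin{proof}
The function $\gamma_f(\cdot,y)$ is $L$-Lipschitz and exceeds $L\diam(A)$ at $x$, so it is positive on $A$.
\end{proof}

For a cell $C$, let $Z_{C,y}$ be the number of examples in $C\times\{y\}$. Put $\mu_{C,y}=\E Z_{C,y}$, $P(C)=P(X\in C)$ and $s_C=\sum_y\mu_{C,y}=nP(C)$. We will often use concavity in the form
\begin{equation}\label{eq:concave}
\frac1n\sum_{C\in\Pi_i}s_C^{\theta}\le\left(\frac{|\Pi_i|}{n}\right)^{1-\theta},\qquad 0<\theta<1.
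\end{equation}

\section{Risk bounds}
The smallest penalty that is valid for all of $\F_L$ on a given sample is
\[
\Gamma_L=\sup_{f\in\F_L}\big(\err(g_f)-\wh R(f)\big)
=\sup_{f\in\F_L}\Big(\frac1n\sum_{i=1}^nu_f(X_i,Y_i)-P(g_f(X)=Y)\Big).
\]
This is a continuous function of the sample and is at most $1$. Replacing one example changes it by at most $1/n$. By the inequality of \citet{McD89}, each of $\Gamma_L-\E\Gamma_L$ and $\E\Gamma_L-\Gamma_L$ is at most $\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$. It remains to determine $\E\Gamma_L$.

\subsection{Bounding the expected gap}
Suppose that $g_f\equiv y$ on a cell $C$, with margin at most $t$. The cell then contributes at most $tZ_{C,y}-\mu_{C,y}$ to $n\Gamma_L$. For small $t$ this is positive only if the count is far above its mean. The next lemma, proved in Appendix~\ref{app:counts}, gives the estimates we need.

\begin{lemma}\label{lem:counts}
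Fix a cell and omit it from the notation. Then
\begin{itemize}
\item[(a)] $\E\max_y|Z_y-\mu_y|\le\sqrt s$;
\item[(b)] $\E\max_y(Z_y-\lambda\mu_y)_+\le1+(s/\lambda)^{1/3}$ for $\lambda\ge2$;
\item[(c)] $\E(tZ_y-\mu_y)_+\le2t^3$ if $0<t\le1/2$ and $\mu_y>2t$.
\end{itemize}
\end{lemma}

The following is the central estimate of this section.

\begin{lemma}\label{lem:gap}
Let $m\ge2$ be an integer, $L=2^{m-2}$ and $\rho=2^{mD}/n$. Then
\[
\E\Gamma_L\le\sqrt\rho+13\min\left\{(k\rho)^{1/(a-1)},\rho^{1/a}\right\}.
\]
\end{lemma}
\begin{proof}
Say that $C\in\Pi_{m+j}$ has \emph{depth} $j$, and put $t_C=2^{-j}$. Such a cell has $L\diam(C)\le2^{-j-1}$. There are at most $n\nu_j$ cells of depth $j$, where $\nu_j=\rho2^{ja}$.

Fix an integer $J\ge0$. Given $f\in\F_L$, call a cell \emph{pure} if $g_f$ is constant on it. Let $\W$ be the family of pure cells of depth $0,\dots,J$ that have no pure ancestor in this range. These cells are disjoint. Let $y_C$ be the value of $g_f$ on $C\in\W$.

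On $C\in\W$ we have $u_f(x,y)\le t_C\one\{y=y_C\}$. At depth $0$ this holds because $u_f\le1$. At positive depth it follows from Lemma~\ref{lem:pure}, since the parent of $C$ is not pure. A point outside $\bigcup\W$ lies in an impure cell of depth $J$, so $u_f\le2^{-J-1}$ there. Therefore
\begin{equation}\label{eq:decomp}
\err(g_f)-\wh R(f)\le2^{-J-1}+\frac1n\sum_{C\in\W}\big(t_CZ_{C,y_C}-\mu_{C,y_C}\big).
\end{equation}
We bound each part of the sum by a random variable that does not depend on $f$. The cells of depth $0$ contribute at most $n^{-1}\sum_{C\in\Pi_m}\max_y|Z_{C,y}-\mu_{C,y}|$. By Lemma~\ref{lem:counts}(a) and (\ref{eq:concave}), this has mean at most $\sqrt\rho$. We treat the deeper cells in two ways.

\emph{A bound free of $k$.} We may assume $\rho\le1$, since $\Gamma_L\le1$. Let $J$ be the largest integer with $\nu_J\le1$. Then $2^{-J}\le2\rho^{1/a}$, and $\nu_j\le4^{j-J}$ for $j\le J$. Bound the term of $C$ by $t_C\max_y(Z_{C,y}-\mu_{C,y}/t_C)_+$ and sum over all cells of depth $1,\dots,J$. By Lemma~\ref{lem:counts}(b) and (\ref{eq:concave}), the resulting contribution has mean at most
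\[
\sum_{j=1}^J2^{-j}\big(\nu_j+2^{-j/3}\nu_j^{2/3}\big)
\le2^{-J}\sum_{i\ge0}\big(2^{-i}+2^{-(i+1)/3}\big)\le6\cdot2^{-J}.
\]
Together with the first term of (\ref{eq:decomp}), this is at most $13\rho^{1/a}$.

\emph{A bound depending on $k$.} We may assume $k\rho\le1$. Let $J$ be the largest integer with $k\rho2^{J(a-1)}\le1$. Call a cell $C$ of depth $1,\dots,J$ \emph{light for $y$} if $\mu_{C,y}\le2t_C$, and \emph{heavy for $y$} otherwise. By Lemma~\ref{lem:counts}(c), the sum of $n^{-1}(t_CZ_{C,y}-\mu_{C,y})_+$ over all heavy pairs has mean at most
\[
\sum_{j=1}^J2k\nu_j2^{-3j}=2k\rho\sum_{j=1}^J2^{-j}2^{j(a-2)}\le2k\rho2^{J(a-2)}.
\]

For the light pairs, let $\mathcal A_y$ be the family of cells that are light for $y$ and have no ancestor light for $y$. It depends on neither $f$ nor the sample. Every cell light for $y$ lies in some $C'\in\mathcal A_y$ with $t_{C'}\ge t_C$. Since the cells of $\W$ are disjoint, the light terms of (\ref{eq:decomp}) total at most
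\[
\frac1n\sum_y\sum_{C\in\mathcal A_y}t_CZ_{C,y},
\quad\text{whose mean is at most}\quad
\frac2n\sum_y\sum_{C\in\mathcal A_y}t_C^2 .
\]
Give each cell of depth $0$ weight $1$, and split the weight of every cell equally among its children. Each cell $C$ receives at least $t_C^D\ge t_C^a$. The cells of $\mathcal A_y$ are disjoint, so $\sum_{C\in\mathcal A_y}t_C^a\le|\Pi_m|\le n\rho$. As $t_C^2\le2^{J(a-2)}t_C^a$, the last mean is also at most $2k\rho2^{J(a-2)}$.

By the choice of $J$, we have $k\rho2^{J(a-2)}\le2^{-J}\le2(k\rho)^{1/(a-1)}$. The heavy pairs, the light pairs and the first term of (\ref{eq:decomp}) thus contribute at most $9(k\rho)^{1/(a-1)}$.
\end{proof}

\subsection{The margin bound}
\begin{theorem}\label{thm:upper}
For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $L\ge1$ and all $f\in\F_L$ satisfy
\[
\err(g_f)\le\wh R(f)+13\,\Psi\!\left(\frac{(8L)^D}{n}\right)+\sqrt{\frac{\ln(1/\delta)}{2n}}.
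\]
\end{theorem}
\begin{proof}
For each $m\ge2$, apply Lemma~\ref{lem:gap} and McDiarmid's inequality to $\Gamma_{2^{m-2}}$, with failure probability $\delta_m=2^{1-m}\delta$. These probabilities sum to $\delta$, and
\[
\sqrt{\frac{\ln(1/\delta_m)}{2n}}\le\sqrt{\frac{\ln(1/\delta)}{2n}}+\sqrt{\frac{2^{mD}}{n}}.
\]
Given $L\ge1$, take $m=\lceil\log_2(4L)\rceil$. Then $\F_L\subseteq\F_{2^{m-2}}$ and $2^m\le8L$.
\end{proof}

Whenever the bound is nontrivial, $\Psi((8L)^D/n)\le16Ln^{-1/a}$. So the theorem recovers (\ref{eq:kw}) up to a universal constant, and improves it by a power of $n$ when $D>1$.

\subsection{A matching lower bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $\X$ be full, $L\ge8$ and $\sigma=(L/4)^D/n\le1$. For every $k\ge2$ there is a distribution with $\E\Gamma_L\ge\Psi(\sigma)/20$. For this distribution, with probability at least $1-\delta$,
\[
\Gamma_L\ge\frac{\Psi(\sigma)}{20}-\sqrt{\frac{\ln(1/\delta)}{2n}}.
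\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. We also check there that, under the same assumptions, the Rademacher complexity of the ramp loss class can be as large as $\sigma^{1/D}/(2e)$ for $k=2$. Hence no estimate of that complexity could yield Theorem~\ref{thm:upper}.

\section{Algorithm}
Minimizing the right-hand side of Theorem~\ref{thm:upper} gives a learner whose error exceeds the best ramp risk by a term of order $\Psi$. A better guarantee is possible. Where the competing score has margin $t$, the learner only needs to be correct $t$ times as often as the competitor. For $t\le1/k$, even a random guess suffices.

Let $n\ge3$ and take disjoint subsamples $S_1,S_2,S_3$, each of size $n'=\lfloor n/3\rfloor$. Put $\rho_m=2^{mD}/n'$. Call a level $m\ge0$ \emph{admissible} if $\rho_m\le1$, and in that case put $H_m=\lfloor\log_2(1/\rho_m)\rfloor$.

\paragraph{Voting at every scale.}
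For each $i$, let $g_i$ predict on each cell of $\Pi_i$ the label that is most frequent there in $S_1$. Ties are broken uniformly at random, so an empty cell receives a uniform label.

\paragraph{Choosing a scale in each cell.}
For admissible $m$, $Q\in\Pi_m$ and $0\le j\le H_m$, let $V_j(Q)$ be the fraction of $S_2$ that lies in $Q$ and is classified correctly by $g_{m+j}$. Put $c_0=1$ and $c_j=1/2$ for $j\ge1$. Define $G_m$ to agree on $Q$ with $g_{m+j}$, where $j$ is the smallest maximizer of $c_jV_j(Q)$.

\paragraph{Optimizing over the level.}
Output the classifier $\wh g=G_m$ that minimizes, over admissible $m$, its error on $S_3$ plus $\sqrt{\rho_m}$.

\begin{theorem}\label{thm:alg}
For every $P$ and every $L\ge1$,
\[
\E\,\err(\wh g)\le\inf_{f\in\F_L}R(f)+25\,\Phi\!\left(\frac{(128L)^D}{n}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let $\X$ be full, $L\ge8$ and $\sigma=(L/4)^D/n\le1$. For every $k\ge2$ and every learner $\tilde g$, possibly randomized and depending on $L$, there is a distribution with
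\[
\E\,\err(\tilde g)\ge\inf_{f\in\F_L}R(f)+\frac{\Phi(\sigma)}{28}.
\]
\end{theorem}

Theorem~\ref{thm:alg} is proved in Appendix~\ref{app:alg} and Theorem~\ref{thm:minimax} in Appendix~\ref{app:lower}.

\paragraph{Running time.}
Only levels $i\le\log_2n$ are used. Suppose that the balls defining the hierarchy are given. Descending the tree then locates a point in all these partitions with $O(2^D\log n)$ distance evaluations. Once the sample is located, training takes $O(n\log^2n)$ dictionary operations, if the labels of empty cells are drawn when first needed. A test point needs one descent and two lookups. These counts do not depend on $k$.

\section{Extensions}
\subsection{Arbitrary classifiers and approximate nearest neighbors}
The proof of Theorem~\ref{thm:upper} uses only Lemma~\ref{lem:pure} and the fact that $u_f(\cdot,y)$ is an $L$-Lipschitz function into $[0,1]$. For any Borel classifier $g$, the function
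\[
u_{g,L}(x,y)=\min\big\{1,\ L\,d(x,\{g\ne y\})\big\},\qquad d(x,\emptyset)=\infty,
\]
has both properties. The theorem therefore holds for all classifiers and all $L\ge1$ at once, with $1-u_{g,L}$ as the loss.

For example, let $g$ return the label of a $(1+\eta)$-approximate nearest neighbor in a set of labeled prototypes, which may depend on the sample. Let $d_+$ and $d_-$ be the distances from $x$ to the nearest prototype labeled $y$ and to the nearest one labeled otherwise. Then $g=y$ at every point whose distance $r$ from $x$ satisfies $(1+\eta)(d_++r)<d_--r$. Hence
\[
d(x,\{g\ne y\})\ge\frac{d_--(1+\eta)d_+}{2+\eta},
\]
and the approximation affects only the empirical term of the bound.

\subsection{Other losses}
Theorems~\ref{thm:upper} and \ref{thm:alg} remain valid for any loss that dominates the ramp, such as the hinge or exponential loss. For the cutoff loss $\one\{\gamma_f<1\}$, only the cells of depth $0$ matter in Lemma~\ref{lem:gap}, because an example with margin at least $1$ lies in a pure one. The gap is then at most $n^{-1}\sum_{C\in\Pi_m}\max_y(Z_{C,y}-\mu_{C,y})_+$, which also has bounded differences $1/n$. The proof of Theorem~\ref{thm:upper} now gives $2\sqrt{(8L)^D/n}$ in place of the $\Psi$ term. This removes $\log k$ from Theorem~5 of \citet{KW14}. It is a standard histogram estimate, and we record it only for completeness.

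\appendix
\section{Cell count proofs}\label{app:counts}
Maximizing $x^p(1-x)^q$ over $[0,1]$ shows that, for $z\in\R$ and $c>0$,
\begin{equation}\label{eq:elem}
(z-c)_+\le\min\left\{\frac{z^2}{4c},\ \frac{4z_+^3}{27c^2},\ \frac{27z^4}{256c^3}\right\},
\qquad (z-c)_+^3\le\frac{27z^4}{256c}.
\end{equation}
Write $z^{(r)}=z(z-1)\cdots(z-r+1)$. A binomial variable $Z$ with mean $\mu$ satisfies $\E Z^{(r)}\le\mu^r$, $\operatorname{Var}Z\le\mu$ and $\E(Z-\mu)^4\le\mu+3\mu^2$.

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
(a) Bound the maximum by the Euclidean norm and apply Jensen's inequality.

(b) Fix a label with $\mu=\mu_y>0$, and put $Z=Z_y$ and $W=(Z-1-\mu)_+$. We claim that $\E W^4\le4\mu^2$. For $\mu\ge1$ this follows from the fourth central moment. For $\mu\le1$, use
\[
z^{(4)}+2z^{(3)}+z^{(2)}=(z-1)^4+(z-1)\ge(z-1)_+^4\qquad(z=0,1,2,\dots),
\]
which gives $\E W^4\le\mu^4+2\mu^3+\mu^2\le4\mu^2$. By (\ref{eq:elem}),
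\[
\E(Z-1-\lambda\mu)_+^3=\E\big(W-(\lambda-1)\mu\big)_+^3\le\frac{27\mu}{64(\lambda-1)}\le\frac\mu\lambda .
\]
Labels with $\mu_y=0$ contribute nothing. Finally,
$\max_y(Z_y-\lambda\mu_y)_+\le1+\big(\sum_y(Z_y-1-\lambda\mu_y)_+^3\big)^{1/3}$, and Jensen's inequality applies.

(c) Since $\mu>2t$, the variable $(tZ-\mu)_+$ vanishes unless $Z\ge3$, in which case $Z^3\le\frac92Z^{(3)}$. By (\ref{eq:elem}), its mean is at most $\frac4{27}\cdot\frac92t^3\mu=\frac23t^3\mu$. This settles the case $\mu\le1$. For $\mu>1$, use $tZ-\mu\le t(Z-\mu)-\mu/2$ and (\ref{eq:elem}) to bound the mean by
\[
\frac{27}{256}\cdot\frac{4t^4\mu^2}{(\mu/2)^3}\le\frac{27}{8}t^4\le2t^3.\qedhere
\]
\end{proof}

\section{Multiscale vote proofs}\label{app:alg}
We first compare the plurality label of a cell with its most probable label.

\begin{lemma}\label{lem:vote}
Fix a cell, let $\wh y$ be a uniformly random maximizer of $Z_y$, and put $\alpha=\E\mu_{\wh y}$ and $\mu^*=\max_y\mu_y$. Then, for every $\lambda\ge2$ in (b) and every $\lambda>0$ in (c),
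\begin{itemize}
\item[(a)] $\mu^*\le\alpha+\sqrt s$;
\item[(b)] $\mu^*\le\lambda\alpha+1+(s/\lambda)^{1/3}$;
\item[(c)] $\mu^*\le\lambda\alpha+(1+s)/(4\lambda)$;
\item[(d)] $s\le k\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $s>0$. Since $\mu^*\le\E Z_{\wh y}$, parts (a) and (b) follow from the corresponding parts of Lemma~\ref{lem:counts}.

For (c) and (d) we use a symmetry argument in the manner of \citet{BG52}. Consider any rule that selects $y$ with probability $q_y(z)$ when the count vector is $z$, and that commutes with permutations of the labels. We claim that its \emph{value} $\E\sum_yq_y(Z)\mu_y$ is at most $\alpha$.

The probability of $z$ has the form $c(z)\prod_y\mu_y^{z_y}$, where $c(z)\ge0$ depends on $\mu$ only through $s$. The value does not change when the coordinates of $\mu$ are permuted. Averaging over all permutations $\pi$, it equals
\[
\frac1{k!}\sum_zc(z)\sum_yq_y(z)w_y(z),\qquad
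w_y(z)=\sum_\pi\mu_{\pi(y)}\prod_{y'}\mu_{\pi(y')}^{z_{y'}}.
\]
Suppose $z_y\ge z_{y'}$. Pair each $\pi$ with the permutation that exchanges its values at $y$ and $y'$. With $p=\mu_{\pi(y)}$ and $p'=\mu_{\pi(y')}$, the pair contributes to $w_y(z)-w_{y'}(z)$ a nonnegative multiple of
\[
(p-p')\big(p^{z_y-z_{y'}}-(p')^{z_y-z_{y'}}\big)\ge0 .
\]
Thus $w_y(z)$ is largest at the labels of largest count. The plurality rule is symmetric and maximizes every inner sum, which proves the claim.

A uniform guess has value $s/k$, which gives (d). Next, consider the rule that copies the label of a uniformly chosen example in the cell, and guesses uniformly if there is none. The cell is occupied with probability at least $1-e^{-s}\ge s/(1+s)$. Given this event, the copied label is $y$ with probability $\mu_y/s$. Hence $\alpha\ge(\mu^*)^2/(1+s)$, and (c) follows from the AM--GM inequality.
\end{proof}

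\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix $f\in\F_L$ and put $m=\lceil\log_2(64L)\rceil$ and $\rho=\rho_m$. We will show that
\begin{equation}\label{eq:goal}
\E\,\err(\wh g)\le R(f)+5\Phi(\rho).
\end{equation}
This suffices, because $2^m\le128L$, $n'\ge n/5$ and $\Phi(5x)\le5\Phi(x)$. If $\rho>1$, then (\ref{eq:goal}) is trivial, so assume that $m$ is admissible. From now on we write $n$ for $n'$, and cell counts refer to $S_1$. As before, cells of $\Pi_{m+j}$ have depth $j$, and we now put $\nu_j=\rho2^{jb}\ge|\Pi_{m+j}|/n$. Let $T=\Phi(\rho)-\sqrt\rho$.

\emph{Step 1: selection within a cell.} For $Q\in\Pi_m$, define
\[
A_j(Q)=P\big(X\in Q,\ g_{m+j}(X)=Y\big),\qquad B(Q)=\max_{0\le j\le H_m}\E A_j(Q).
\]
We omit $Q$ when it is fixed. Let $\wh\jmath$ be the selected index and let $\xi=\sum_j(c_jV_j-A_j)_+$. For every $j$,
\[
A_{\wh\jmath}\ge c_{\wh\jmath}V_{\wh\jmath}-\xi\ge c_jV_j-\xi .
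\]
Given the classifiers $g_i$, the variable $V_j$ has mean $A_j$ and variance at most $A_j/n$. So the term $j=0$ of $\xi$ has mean at most $\sqrt{P(Q)/n}$. For $j\ge1$, (\ref{eq:elem}) gives $(V_j/2-A_j)_+\le(V_j-A_j)^2/(8A_j)$, which has mean at most $1/(8n)$. (If $A_j=0$, the term vanishes almost surely.) Thus
\begin{equation}\label{eq:select}
\E A_{\wh\jmath}\ge\max\{\E A_0,\ B/2\}-\sqrt{\frac{P(Q)}n}-\frac{H_m}{8n}.
\end{equation}
We compare this with $U(Q)=\E[u_f(X,Y)\one\{X\in Q\}]$. Note that $\sum_QU(Q)=1-R(f)$.

\emph{Step 2: pure cells.} If $g_f$ is constant on $Q$, then Lemmas~\ref{lem:pure} and \ref{lem:vote}(a) give
\begin{equation}\label{eq:purecell}
U(Q)\le\frac1n\max_y\mu_{Q,y}\le\E A_0+\sqrt{\frac{P(Q)}n}.
\end{equation}

\emph{Step 3: impure cells.} Suppose that $g_f$ is not constant on $Q$. Let $J\ge0$ be the largest integer with $2^J\le\min\{k,\rho^{-1/(b-1)}\}$. Then $J\le H_m$, and
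\begin{equation}\label{eq:J}
\rho2^{J(b-1)}\le1,\qquad \rho2^{J(b-2)}\le T,\qquad 2^{-J}P(Q)\le2B+2TP(Q).
\end{equation}
To see the last inequality, suppose first that $k\le\rho^{-1/(b-1)}$. Then $2^{-J}\le2/k$, and $P(Q)/k\le B$ by Lemma~\ref{lem:vote}(d). Otherwise $T=\rho^{1/(b-1)}$ and $2^{-J}\le2T$.

Put $v=32u_f$. A cell $C$ of depth $j$ has $32L\diam(C)\le2^{-j}$. By Lemma~\ref{lem:pure}, $v\le1$ on $Q$, and $v(x,y)>2^{-j}$ forces $g_f\equiv y$ on the cell of depth $j$ that contains $x$. Every $v\in[0,1]$ satisfies $v\le2^{-J}+\sum_{j=1}^J2^{-j}\one\{v>2^{-j}\}$. Writing $\mathcal C_j(Q)$ for the cells of depth $j$ in $Q$, we obtain
\begin{equation}\label{eq:layers}
32U(Q)\le2^{-J}P(Q)+\sum_{j=1}^J\frac{2^{-j}}n\sum_{C\in\mathcal C_j(Q)}\max_y\mu_{C,y}.
\end{equation}
Define
\[
\lambda_j=\begin{cases}2+2^{2j-J/2},&1\le j\le J/2,\\ 2^{J/2}+2^{(3j-J)/2},&J/2<j\le J.\end{cases}
\]
Summing geometric series gives
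\[
\sum_{j=1}^J2^{-j}\lambda_j\le2+2+2+\frac1{1-2^{-1/2}}\le10,
\qquad
\sum_{J/2<j\le J}\frac{2^{-j}}{4\lambda_j}\le2^{-J-1}.
\]
In (\ref{eq:layers}), apply Lemma~\ref{lem:vote} with $\lambda=\lambda_j$, using part (b) for $j\le J/2$ and part (c) for $j>J/2$. The values $\alpha$ of the cells in $\mathcal C_j(Q)$ sum to $n\E A_j\le nB$, and their values $s_C$ sum to $nP(Q)$. With (\ref{eq:J}), this yields
\begin{equation}\label{eq:impure}
32U(Q)\le10B+\tfrac32\,2^{-J}P(Q)+e(Q)\le13B+3TP(Q)+e(Q),
\end{equation}
where
\[
e(Q)=\sum_{1\le j\le J/2}\frac{2^{-j}}n\sum_{C\in\mathcal C_j(Q)}\Big(1+(s_C/\lambda_j)^{1/3}\Big)
+\sum_{J/2<j\le J}\frac{2^{-j}|\mathcal C_j(Q)|}{4n\lambda_j}.
\]

\emph{Step 4: summing over cells.} By (\ref{eq:concave}), $\sum_Qe(Q)$ is at most the total of the three sums below. Since $b\ge3$, each is dominated by an increasing geometric series, and (\ref{eq:J}) gives
\begin{align*}
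\sum_{1\le j\le J/2}2^{-j}\nu_j&\le\tfrac43\rho2^{J(b-1)/2}\le\tfrac43\sqrt\rho,\\
\sum_{1\le j\le J/2}2^{-j}\nu_j^{2/3}\lambda_j^{-1/3}
&\le\rho^{2/3}2^{J/6}\sum_{1\le j\le J/2}2^{j(2b-5)/3}
\le5\rho^{2/3}2^{J(b-2)/3}\le5(\rho T)^{1/3},\\
\sum_{J/2<j\le J}\frac{2^{-j}\nu_j}{4\lambda_j}
&\le\frac{\rho2^{J/2}}4\sum_{J/2<j\le J}2^{j(b-5/2)}\le\rho2^{J(b-2)}\le T.
\end{align*}
As $(\rho T)^{1/3}\le\max\{\sqrt\rho,T\}$, we get $\sum_Qe(Q)\le7\Phi(\rho)$. Now combine (\ref{eq:select}) with (\ref{eq:purecell}) or (\ref{eq:impure}), and sum over $Q\in\Pi_m$. Using $13/32\le1/2$, (\ref{eq:concave}) and $\rho H_m\le\rho\log_2(1/\rho)\le2\sqrt\rho$, we find
\[
\E\,\err(G_m)-R(f)\le2\sqrt\rho+\frac{\rho H_m}8+\frac{3T+7\Phi(\rho)}{32}\le3\Phi(\rho).
\]

\emph{Step 5: selection of the level.} Let $\wh e_i$ be the error of $G_i$ on $S_3$, and put $\zeta=\sum_i(\err(G_i)-\wh e_i-\sqrt{\rho_i})_+$, summed over admissible $i$. The definition of $\wh g$ gives $\err(\wh g)\le\wh e_m+\sqrt\rho+\zeta$. Given $G_i$, the variable $\wh e_i$ has mean $\err(G_i)$ and variance at most $1/(4n)$. By (\ref{eq:elem}),
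\[
\E\zeta\le\sum_{i\ge0}\frac{2^{-iD/2}}{16\sqrt n}\le\frac1{\sqrt n}\le\sqrt\rho .
\]
Taking expectations proves (\ref{eq:goal}).
\end{proof}

\section{Lower bound proofs}\label{app:lower}
Throughout this appendix $\X$ is full, $L\ge8$ and $\sigma=(L/4)^D/n\le1$.

\begin{lemma}\label{lem:pack}
For every $t\in(0,1]$ there are distinct points $x_0,x_1,\dots,x_N$, with $N\ge2^{D-1}n\sigma t^{-D}$, that have the following property. For all labels $y_0,\dots,y_N$, some $f\in\F_L$ satisfies $\gamma_f(x_0,y_0)=1$ and $\gamma_f(x_i,y_i)=t$ for $1\le i\le N$.
\end{lemma}
\begin{proof}
Take at least $(L/2t)^D=2^Dn\sigma t^{-D}$ points at pairwise distance at least $2t/L$. The space also contains two points at distance at least $1/2$, and the open balls of radius $1/4$ around them are disjoint. One of these balls contains at most half of the packing. Let $x_0$ be its center, and let $x_1,\dots,x_N$ be the packing points outside it.

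Put $t_0=1$ and $t_i=t$ for $i\ge1$. Set $f(x_i,y)=t_i$ if $y=y_i$, and $f(x_i,y)=-t_i$ otherwise. Since $d(x_0,x_i)\ge1/4\ge2/L$, each $f(\cdot,y)$ is $L$-Lipschitz on these points. A real $L$-Lipschitz function on a subset of a metric space extends to the whole space with the same constant \citep{McS34}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one distribution for each term of $\Psi$.

\emph{The first term.} Apply Lemma~\ref{lem:pack} with $t=1$ and discard points so that $n\sigma\le N\le n$. Let $X$ be uniform on $x_1,\dots,x_N$, and let $Y$ be independent and uniform on $\{1,2\}$. Choose $y_i\in\{1,2\}$ to be an empirical majority label at $x_i$. The resulting score has error $1/2$, so $\Gamma_L\ge\frac1{2n}\sum_i|W_i|$, where $W_i$ is the difference of the two label counts at $x_i$. With $s=n/N\ge1$, we have $\E W_i^2=s$ and $\E W_i^4\le s+3s^2\le4s^2$. H\"older's inequality gives $\E|W_i|\ge(\E W_i^2)^{3/2}(\E W_i^4)^{-1/2}\ge\sqrt s/2$. Hence $\E\Gamma_L\ge\sqrt\sigma/4$. This suffices for $D\le2$, where $\Psi(\sigma)\le2\sqrt\sigma$.

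\emph{The second term.} Let $D>2$ and $\tau=\min\{(k\sigma)^{1/(D-1)},\sigma^{1/D}\}$. Apply Lemma~\ref{lem:pack} with $t=\tau/4$. Then
\[
\frac nN\le\frac{t^D}\sigma\le1,\qquad
\frac n{N(k-1)}\le\frac{2t^D}{k\sigma}\le2\cdot4^{1-D}\,t\le\frac t2 .
\]
Let $X$ be uniform on $x_1,\dots,x_N$, and let $Y$ be independent and uniform on $\{1,\dots,k-1\}$. Choose $y_i$ to be the first label observed at $x_i$, or $k$ if $x_i$ is not observed. If $K$ distinct points are observed, the resulting score shows that
\[
\Gamma_L\ge\frac{tK}n-\frac K{N(k-1)}\ge\frac{tK}{2n}.
\]
Since $\E K\ge n-\binom n2/N\ge n/2$, we get $\E\Gamma_L\ge\tau/16$.

Finally, $\max\{\sqrt\sigma/4,\tau/16\}\ge\Psi(\sigma)/20$. The statement in probability follows from McDiarmid's inequality.
\end{proof}

\begin{proof}[Proof of the Rademacher claim in Section~\ref{sec:lower}]
Apply Lemma~\ref{lem:pack} with $t=\sigma^{1/D}$, so that $N\ge n$. Let $X$ be uniform on $x_1,\dots,x_N$ and let $Y=1$. Given independent uniform signs $\eps_1,\dots,\eps_n$, assign label $1$ to the points that are observed exactly once and carry a positive sign, and label $2$ to all others. This gives
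\[
\E\sup_{f\in\F_L}\frac1n\sum_{i=1}^n\eps_iu_f(X_i,Y_i)\ge\frac t2\Big(1-\frac1N\Big)^{n-1}\ge\frac t{2e}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We draw the distribution at random and bound the average of $\E\,\err(\tilde g)-\inf_{f\in\F_L}R(f)$, which we call the excess.

\emph{The first term.} This is the usual Assouad argument. Take $t=1$ and $n\sigma\le N\le n$ as above, and put $\beta=\frac13\sqrt{N/n}$. Draw $y_1,\dots,y_N$ independently and uniformly from $\{1,2\}$. Let $X$ be uniform on $x_1,\dots,x_N$, and let $Y\in\{1,2\}$ equal $y_i$ with probability $(1+\beta)/2$ when $X=x_i$. By Lemma~\ref{lem:pack}, some $f\in\F_L$ has $R(f)=(1-\beta)/2$, whereas
\[
\err(\tilde g)\ge\frac{1-\beta}2+\frac\beta N\sum_{i=1}^N\one\{\tilde g(x_i)\ne y_i\}.
\]
Two sample laws that differ only in $y_i$ have Kullback--Leibler divergence $\frac nN\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2n/N=1/3$. By Pinsker's inequality their total variation distance is below $1/2$. So each indicator has mean at least $1/4$, and the average excess is at least $\beta/4\ge\sqrt\sigma/12$. This suffices for $D\le3$, where $\Phi(\sigma)\le2\sqrt\sigma$.

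\emph{The second term.} Let $D>3$ and $T=\min\{k^{D-2}\sigma,\sigma^{1/(D-1)}\}$. Apply Lemma~\ref{lem:pack} with $t=\max\{2/k,\sigma^{1/(D-1)}\}\le1$, and put $p=\min\{1,tN/(4n)\}$. Give $x_0$ mass $1-p$ and label $1$. Give each other $x_i$ mass $p/N$ and a noiseless label $y_i$, where the $y_i$ are drawn independently and uniformly from $\Y$. Some $f\in\F_L$ has $R(f)=p(1-t)$.

For $i\ge1$, the point $x_i$ appears in the sample with probability at most $pn/N\le t/4$. If it does not appear, the learner labels it correctly with probability $1/k\le t/2$. The average error is therefore at least $p(1-3t/4)$, and the average excess is at least
\[
\frac{pt}4=\min\left\{\frac t4,\ \frac{t^2N}{16n}\right\}.
\]
Here $t\ge T$, and
\[
\frac{t^2N}n\ge2^{D-1}\sigma t^{2-D}=2^{D-1}\min\left\{(k/2)^{D-2}\sigma,\ \sigma^{1/(D-1)}\right\}\ge T.
\]
So the average excess is at least $T/16$. Since $\max\{\sqrt\sigma/12,T/16\}\ge\Phi(\sigma)/28$, the theorem follows.
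\end{proof}

\end{document}
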